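# On the Consistency of Binary Search and Beam Search with Convex Threshold Surrogates

Claude

*Autonomous unpublished manuscript*

## Abstract

Threshold models for ordinal regression keep their $k-1$ scores in increasing order, so their prediction can be computed by binary search. The immediate threshold surrogate is Fisher consistent for the 0-1 loss under this order constraint, and inconsistent without it. We ask whether the constraint can be dropped while binary search stays consistent. This amounts to asking for a convex loss under which greedy descent in a label tree finds the most likely label. To our knowledge, this guarantee has been obtained for all distributions only by stagewise or fixed-point training.

We show that it suffices to charge each label for the worst left turn and the worst right turn on its path. The resulting surrogate is convex and unconstrained, reads a single path, and is consistent on every binary tree. A variant makes beam search of width $m$ consistent for the top-$m$ error and for precision at $m$, with a linear excess risk bound. With a randomized search, the constant in this bound is one. We also prove that no convex surrogate calibrated for the 0-1 loss, in any dimension, can be decoded deterministically from fewer than $\lceil\log_2k\rceil$ scores. Our construction attains this number.

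## 1 Introduction

A threshold model assigns to each input a non-decreasing vector $\alpha$ of $k-1$ scores and predicts the position at which $\alpha$ changes sign. Pedregosa, Bach and Gramfort (2017) determined when the usual surrogates for these models are Fisher consistent. In particular, they showed that the *immediate threshold* (IT) surrogate $\varphi(-\alpha_{y-1})+\varphi(\alpha_y)$ is consistent for the multiclass 0-1 loss.

This result has a computational consequence. The 0-1 loss ignores the order of the labels, so IT applies to any classification problem. Since $\alpha$ is sorted, the most likely of $k$ labels can then be found by evaluating only $\lceil\log_2k\rceil$ scores.

The difficulty is that $\alpha$ must be sorted at every input. If the scores are affine functions on a Euclidean space, this forces them to share one slope. The model then has a single score with shared thresholds, a setting in which the consistency theorem no longer applies. Simply removing the constraint makes IT inconsistent.

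Binary search can still be run on an unsorted vector. It is then the greedy descent in a *label tree* that is used when the number of classes is very large. In that setting, the standard convex loss is known to be inconsistent with greedy descent (Beygelzimer et al., 2009). This leads to the question studied here.

> Can the immediate threshold surrogate be extended to unsorted scores so that it remains convex, remains cheap to evaluate, and is consistent with binary search?

We answer it affirmatively, extend the answer from one label to lists of labels, and show that the resulting prediction cost for one label cannot be reduced.

**Notation.** The label set is $\mathcal Y=\{1,\dots,k\}$ with $k\ge2$, and $\Delta^k$ is the set of probability vectors on $\mathcal Y$. The cone of non-decreasing vectors in $\mathbb R^{k-1}$ is $\mathcal S$. We write $t_+=\max(t,0)$ and use $[\![\cdot]\!]$ for indicators. For $\tau\in\mathbb R$, the vector $\alpha-\tau$ has coordinates $\alpha_i-\tau$. Throughout, $\varphi:\mathbb R\to[0,\infty)$ is convex and non-increasing. Examples are the hinge, squared hinge, logistic and exponential losses.

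### 1.1 Problem setting

A *surrogate* is a function $\psi:\mathcal Y\times\mathcal C\to[0,\infty)$, where $\mathcal C\subseteq\mathbb R^d$ is convex. It is *convex* if every $\psi(y,\cdot)$ is convex. We learn a decision function $f:\mathcal X\to\mathcal C$ by minimizing $\mathbb E\,\psi(Y,f(X))$, and a *prediction function* $\operatorname{dec}$ converts $f(x)$ into an output. Threshold models use $\mathcal C=\mathcal S$ and the prediction function
$$\operatorname{pred}(\alpha)=1+\sum_{i=1}^{k-1}[\![\alpha_i<0]\!].$$

We consider three kinds of target loss:

- the 0-1 loss $\ell(y,r)=[\![y\ne r]\!]$;
- the top-$m$ loss $\ell(y,B)=[\![y\notin B]\!]$, where the output is a set of $m$ labels and $1\le m<k$;
- the admissible ordinal losses $\ell(y,r)=g(|y-r|)$, where $g$ is non-decreasing and $g(0)=0$.

The coordinates of $f(x)$ are called *scores*. Each typically costs one inner product, so we measure cost by counting them. A prediction function *reads at most $n$ scores* if it can be computed by a deterministic procedure that inspects at most $n$ coordinates of its argument. The choice of each coordinate may depend on the exact real values seen so far, and all other computation is free.

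### 1.2 Full and conditional risk

For $p\in\Delta^k$, the conditional risks are
$$L(r,p)=\sum_yp_y\,\ell(y,r),\qquad A(\alpha,p)=\sum_yp_y\,\psi(y,\alpha).$$
Their infima are $L^*(p)$ and $A^*(p)$. An output that attains $L^*(p)$ is called *Bayes* for $p$.

**Definition 1.** The pair $(\psi,\operatorname{dec})$ is *(Fisher) consistent* if, for every $p$, it maps every minimizer of $A(\cdot,p)$ to a Bayes output. It is *calibrated at $p$* if
$$\inf\{A(\alpha,p):\operatorname{dec}(\alpha)\text{ is not Bayes for }p\}>A^*(p),$$
and *calibrated* if this holds for all $p$.

Calibration implies consistency and also controls approximate minimizers. The full risks are the expectations of the conditional risks at $p=P(Y=\cdot\mid X)$. When $f$ ranges over all measurable functions, consistency and linear excess risk bounds therefore pass from conditional to full risks (see Pedregosa et al., 2017, Section 1.2). We work with conditional risks only.

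### 1.3 Summary of main results

Fix any binary tree of height $h$ whose leaves are the labels. A balanced tree has $h=\lceil\log_2k\rceil$.

- In Section 3.1 we characterize the **consistency of a new convex surrogate under binary search**. This *path threshold* surrogate is defined on all of $\mathbb R^{k-1}$, equals IT on $\mathcal S$, and reads at most $h$ scores per example. It is consistent exactly when $\varphi$ is differentiable at $0$ with $\varphi'(0)<0$.
- In Section 3.2 we give a **convex surrogate calibrated under beam search** of width $m$. Training reads at most $h$ scores and prediction at most $mh$. The excess top-$m$ risk is at most $2^h$ times the excess surrogate risk. A randomized search of the same cost replaces $2^h$ by $1$.
- In Section 3.3 we extend the first construction to **all admissible ordinal losses**.
- In Section 4 we prove **lower bounds on the cost of prediction**. The least number of scores read by a calibrated convex method for the 0-1 loss is exactly $\lceil\log_2k\rceil$. Smooth surrogates with $k-1$ scores and nonsingular Hessian need all $k-1$.

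### 1.4 Related work

Chu and Keerthi (2005) observed that the order constraint is automatic for the all threshold loss and has to be imposed for IT. The consistency of IT and of its generalization on $\mathcal S$ is due to Pedregosa et al. (2017, Sections 3.3 and 3.4). Ramaswamy and Agarwal (2016) showed that a calibrated convex surrogate for the 0-1 loss needs at least $k-1$ scores in total, so ours has the smallest possible dimension.

The hierarchical softmax (Morin and Bengio, 2005) and probabilistic label trees are convex and can be trained in logarithmic time. Their consistency (Wydmuch et al., 2018) assumes an exact search for the best labels, which may visit the whole tree. Bengio et al. (2010) proposed a convex tree loss with one slack variable per example. It is close in form to ours but, as we show in Section 2, inconsistent. Other guarantees for top-down prediction restrict the distribution (Fan et al., 2020) or assume weak learnability (Choromanska and Langford, 2015).

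Two earlier results are closest to ours. The filter tree and error-correcting tournaments of Beygelzimer et al. (2009) are consistent with logarithmic-time training and prediction. They are trained in stages, and the examples given to a node depend on the classifiers learned below it. Zhuo et al. (2020) introduced calibration under beam search. Their calibrated objective depends on the unknown label probabilities. In their algorithm these are replaced by the current model, and the analysis concerns fixed points of the resulting iteration. Neither method minimizes a single fixed convex loss.

We use two classical tools: the decomposition of a monotone vector into level sets (see, e.g., Bach, 2019) and systematic sampling (Madow, 1949). Our first lower bound reduces to finding an element in the support of a probability vector. Assadi et al. (2020) settled that problem for adaptive linear measurements. Ullrich (2026) proved a Borsuk–Ulam theorem for adaptive continuous measurements, which together with our reduction would already give $\lfloor\log_2k\rfloor$. Lemma 10 is a topological argument of the same kind, and we claim no novelty for that technique.

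## 2 Threshold models on a tree

Consider a rooted tree of height $h$ in which every internal node has two children. Number its leaves $1,\dots,k$ from left to right. For the 0-1 and top-$m$ losses this numbering is no restriction.

Give the index $i\in\{1,\dots,k-1\}$ to the lowest common ancestor of leaves $i$ and $i+1$. This numbers all internal nodes. The left subtree of node $i$ contains only leaves $\le i$ and internal nodes $<i$. Its right subtree contains only leaves and internal nodes $>i$. Below, $i,j$ denote internal nodes, $y$ a leaf, and $v$ a node of either kind.

For $\alpha\in\mathbb R^{k-1}$, let $\operatorname{search}(\alpha)$ be the leaf reached from the root by turning right at node $i$ if $\alpha_i<0$ and left otherwise. On $\mathcal S$ it coincides with $\operatorname{pred}$.

Let $\mathrm{Rt}(v)$ and $\mathrm{Lt}(v)$ be the sets of nodes at which the path from the root to $v$ turns right and left. The computation of $\operatorname{search}(\alpha-\tau)$ visits $v$ exactly when the real number $\tau$ lies in
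$$J_v(\alpha)=\Big(\max_{j\in\mathrm{Rt}(v)}\alpha_j,\ \min_{j\in\mathrm{Lt}(v)}\alpha_j\Big],$$
where $\max\emptyset=-\infty$ and $\min\emptyset=+\infty$. This interval may be empty. The intervals of two siblings partition the interval of their parent.

Let $\mathrm{anc}(i)$ consist of node $i$ and its ancestors, and define
$$\alpha_i^+=\max\{\alpha_j:j\in\mathrm{anc}(i),\ j\le i\},\qquad \alpha_i^-=\min\{\alpha_j:j\in\mathrm{anc}(i),\ j\ge i\}.$$
The first is convex in $\alpha$ and the second is concave. We always have $\alpha_i^-\le\alpha_i\le\alpha_i^+$, with equalities on $\mathcal S$.

On the path to leaf $y$, the last right turn is at node $y-1$ and the last left turn is at node $y$. With the conventions $\alpha_0^+=-\infty$ and $\alpha_k^-=+\infty$, it follows that $J_y(\alpha)=(\alpha_{y-1}^+,\alpha_y^-]$.

The search returns $y$ exactly when $0\in J_y(\alpha)$. Penalizing the two endpoints gives the *path threshold* (PT) surrogate:
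$$\psi_{\rm PT}(y,\alpha)=\varphi(-\alpha_{y-1}^+)+\varphi(\alpha_y^-)=\max_{j\in\mathrm{Rt}(y)}\varphi(-\alpha_j)+\max_{j\in\mathrm{Lt}(y)}\varphi(\alpha_j).\tag{1}$$
The first term is omitted for $y=1$ and the second for $y=k$. This loss is convex on $\mathbb R^{k-1}$, depends only on the scores along the path to $y$, and equals IT on $\mathcal S$. Table 1 compares it with other ways of combining the same scores.

**Table 1.** Convex surrogates that read one path.

| Surrogate | Loss for label $y$ | Consistent with $\operatorname{search}$ on $\mathbb R^{k-1}$ |
|---|---|---|
| Sum (hierarchical softmax) | $\sum_{\mathrm{Rt}(y)}\varphi(-\alpha_j)+\sum_{\mathrm{Lt}(y)}\varphi(\alpha_j)$ | no |
| One maximum (Bengio et al., 2010) | $\max\{\max_{\mathrm{Rt}(y)}\varphi(-\alpha_j),\max_{\mathrm{Lt}(y)}\varphi(\alpha_j)\}$ | no |
| Unconstrained IT | $\varphi(-\alpha_{y-1})+\varphi(\alpha_y)$ | no |
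| Path threshold | $\max_{\mathrm{Rt}(y)}\varphi(-\alpha_j)+\max_{\mathrm{Lt}(y)}\varphi(\alpha_j)$ | yes (Theorem 3) |

To see the three failures, take $k=3$ with node $1$ as the root, and let $\varphi$ be logistic.

- The sum is minimized with $\alpha_1=\log\frac{p_1}{1-p_1}$. For $p=(0.4,0.3,0.3)$ the search turns away from the best label.
- Unconstrained IT is minimized with $\alpha_1=\log(p_1/p_2)$. For $p=(0.3,0.2,0.5)$ the search returns label $1$.
- The loss with one maximum equals $\varphi(\mu_y)$, where $\mu_y$ is the smallest signed score on the path to $y$. Distinct labels satisfy $\mu_y+\mu_{y'}\le0$, so $\sum_yp_y\mu_y\le0$ whenever $\max_yp_y\le\frac12$. By Jensen's inequality, $\alpha=0$ is then a minimizer, whichever label is most likely.

For the two distributions above, PT is minimized at $\alpha_1=\alpha_2=\log\frac76$ and at $\alpha_1=\alpha_2=\log\frac57$ respectively. The search returns the correct labels, $1$ and $3$.

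## 3 Consistency results

We treat the 0-1 loss first, then the top-$m$ loss, and finally general admissible losses.

### 3.1 Surrogates of the 0-1 loss

The following lemma shows that an unsorted vector makes the same prediction as a sorted vector lying between its two envelopes.

**Lemma 2.** For every $\alpha\in\mathbb R^{k-1}$ there is $\bar\alpha\in\mathcal S$ such that
$$\operatorname{search}(\alpha)=\operatorname{pred}(\bar\alpha)\qquad\text{and}\qquad\alpha_i^-\le\bar\alpha_i\le\alpha_i^+\quad\text{for all }i.$$

*Proof.* Let $s(\tau)=\operatorname{search}(\alpha-\tau)$. If the searches for $\tau<\tau'$ separate at a node, the first turns left and the second turns right. Hence $s$ is non-decreasing.

Suppose $\tau\le\alpha_i^-$. The search turns left at every node $j\in\mathrm{anc}(i)$ with $j\ge i$ that it visits. For $j>i$, this keeps it on the path to node $i$. It therefore either leaves that path by a left turn at some $j<i$, or reaches $i$ and turns left there. In both cases $s(\tau)\le i$. By the mirror argument, $\tau>\alpha_i^+$ implies $s(\tau)>i$.

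The set $\{\tau:s(\tau)\le i\}$ is thus a lower half-line. It is also the union of the right-closed intervals $J_y(\alpha)$ over the leaves $y\le i$. So it equals $(-\infty,\bar\alpha_i]$ for some $\bar\alpha_i\in[\alpha_i^-,\alpha_i^+]$. These sets increase with $i$, which gives $\bar\alpha\in\mathcal S$. Finally, $\bar\alpha_i<0$ if and only if $s(0)>i$, and so $\operatorname{pred}(\bar\alpha)=s(0)$. ∎

Since $\varphi$ is non-increasing, the lemma gives $\psi_{\rm PT}(y,\bar\alpha)\le\psi_{\rm PT}(y,\alpha)$ for all labels simultaneously. Thus no label can gain from a violation of the order, even though each label inspects only its own path.

**Theorem 3.** On any binary tree, $(\psi_{\rm PT},\operatorname{search})$ is consistent for the 0-1 loss if and only if $\varphi$ is differentiable at $0$ and $\varphi'(0)<0$. In that case it is also calibrated at every $p$ with a unique most likely label.

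*Proof.* Sufficiency and the last assertion are the special case $g(j)=[\![j\ge1]\!]$ of Theorem 7, proved in Section 3.3.

For necessity, let $-a$ and $-b$ be the left and right derivatives of $\varphi$ at $0$, so that $a\ge b\ge0$. If the condition fails, then $a>b$ or $a=b=0$. Since $\alpha_i^-\le\alpha_i\le\alpha_i^+$,
$$A(\alpha,p)\ge\sum_{i=1}^{k-1}\big[p_i\varphi(\alpha_i)+p_{i+1}\varphi(-\alpha_i)\big],$$
with equality at $\alpha=0$. At $0$, the $i$-th summand has left derivative $p_{i+1}b-p_ia$ and right derivative $p_{i+1}a-p_ib$. For $p$ close enough to uniform, the first is non-positive and the second is non-negative. Hence $\alpha=0$ is a minimizer. It predicts label $1$, which is not Bayes if we choose $p_1<p_2$. ∎

The last assertion needs uniqueness. For $p=(\frac12,0,\frac12)$, the vectors $(-\varepsilon,\varepsilon)$ approach the minimal surrogate risk as $\varepsilon\downarrow0$, yet they predict label $2$. The search of the next subsection is calibrated at ties as well.

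### 3.2 Surrogates of the top-$m$ loss

Define the *mass* $x_v=x_v(\alpha)$ of a node to be the length of $J_v(\alpha)\cap(0,m]$. The root has mass $m$, and the mass of an internal node is the sum of the masses of its children. Our surrogate asks that the true label receive mass at least one:
$$\psi_m(y,\alpha)=\big(1+\max(\alpha_{y-1}^+,0)-\min(\alpha_y^-,m)\big)_+.\tag{2}$$
It is convex on $\mathbb R^{k-1}$ and reads only the path to $y$. Because $x_y=\big(\min(\alpha_y^-,m)-\max(\alpha_{y-1}^+,0)\big)_+$, we have
$$\psi_m(y,\alpha)\ge(1-x_y)_+.\tag{3}$$
For $m=1$ we recover the hinge version of PT, since $\psi_1(y,\alpha)=\frac12\psi_{\rm PT}(y,2\alpha-1)$.

**Beam search.** The beam initially contains the root. In each of $h$ rounds, we replace every internal node in the beam by its two children, while leaves stay in place. If more than $m$ nodes result, we keep the $m$ of largest mass, breaking ties arbitrarily. The final set of leaves is $\operatorname{beam}(\alpha)$. Each node carries the endpoints of its interval, so expanding it takes one score. At most $mh$ scores are read.

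**Randomized search.** Draw $\tau$ uniformly from $(0,1]$ and return
$$B_\tau(\alpha)=\{\operatorname{search}(\alpha-\tau-t):t=0,\dots,m-1\},$$
completed arbitrarily to $m$ labels. This also reads at most $mh$ scores.

**Theorem 4 (Excess risk bounds).** Consider the surrogate $\psi_m$ and the top-$m$ loss on any binary tree of height $h$. For all $p\in\Delta^k$ we have $A^*(p)=L^*(p)$, and for all $\alpha\in\mathbb R^{k-1}$,
$$L(\operatorname{beam}(\alpha),p)-L^*(p)\le2^h\big(A(\alpha,p)-A^*(p)\big),\tag{4}$$
$$\mathbb E_\tau L(B_\tau(\alpha),p)-L^*(p)\le A(\alpha,p)-A^*(p).\tag{5}$$
In particular, $(\psi_m,\operatorname{beam})$ is calibrated.

Beam search need not find the $m$ leaves of largest mass. The proof uses two weaker properties of its output.

**Lemma 5.** Let $B=\operatorname{beam}(\alpha)$ and $\varepsilon=2^{-h}$. Then $|B|=m$, and

1. $x_y\le1-\varepsilon$ for every $y\notin B$;
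2. $\sum_{y\in B}(\varepsilon-x_y)_+\le\sum_{y\in B}(x_y-1)_+$.

*Proof.* Since $m<k$, some node is discarded. From that round on the beam has exactly $m$ nodes, so $|B|=m$.

The nodes compared in one round have disjoint subtrees, so their masses sum to at most $m$. A discarded node is no heavier than $m$ others. Its mass is therefore at most $m/(m+1)$, which is at most $1-\varepsilon$ because $m+1\le k\le2^h$. Every leaf outside $B$ lies in the subtree of a discarded node. This proves the first property.

Let $\theta=\min_{y\in B}x_y$. The second property is trivial if $\theta\ge\varepsilon$, so assume $\theta<\varepsilon$. Every node in the beam contributes to the next round a candidate with at least half its mass. Once the beam is full, its smallest mass can therefore fall by at most a factor of two per round. A node $v$ discarded in round $t$ has depth at most $t$, and so
$$x_v\le2^{h-t}\theta\le2^{h-\operatorname{depth}(v)}\theta.$$
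The discarded nodes and the leaves in $B$ have disjoint subtrees. The numbers $2^{h-\operatorname{depth}(v)}$ over all these nodes thus sum to at most $2^h$, and each leaf in $B$ contributes at least one. Consequently
$$\sum_{y\notin B}x_y\le(2^h-m)\theta\le1-\varepsilon.$$

Let $B_0=\{y\in B:x_y<\varepsilon\}$, which is nonempty. Since $|B|=m=\sum_yx_y$, we have $\sum_{y\in B}(1-x_y)=\sum_{y\notin B}x_y$. Hence
$$\sum_{y\in B}(x_y-1)_+=\sum_{y\in B}(1-x_y)_+-\sum_{y\notin B}x_y\ \ge\sum_{y\in B_0}(1-x_y)-(1-\varepsilon)\ \ge\sum_{y\in B_0}(\varepsilon-x_y).\qquad∎$$

*Proof of Theorem 4.* An interval of length $x_y$ contains a point of $\tau+\mathbb Z$ with probability $\min(x_y,1)$. By (3),
$$\mathbb E_\tau[\![y\notin B_\tau(\alpha)]\!]\le(1-x_y)_+\le\psi_m(y,\alpha).$$
It follows that $L^*(p)\le\mathbb E_\tau L(B_\tau(\alpha),p)\le A(\alpha,p)$. Conversely, for any set $B$ of $m$ labels, the sorted vector $\alpha_i=|B\cap\{1,\dots,i\}|$ satisfies $\psi_m(y,\alpha)=[\![y\notin B]\!]$. This proves $A^*=L^*$ and (5).

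For (4), let $\lambda$ be the $m$-th largest entry of $p$, so that $L^*(p)=\sum_y\min(p_y,\lambda)-m\lambda$. Put $a_y=(p_y-\lambda)_+$ and $b_y=(\lambda-p_y)_+$. Checking the cases $t\le1$ and $t>1$ shows that, for every $t\ge0$,
$$p_y(1-t)_++\lambda t-\min(p_y,\lambda)=a_y(1-t)_++b_y\min(t,1)+\lambda(t-1)_+.\tag{6}$$

Let $B=\operatorname{beam}(\alpha)$. Summing (6) over $y$ with $t=[\![y\in B]\!]$ gives
$$L(B,p)-L^*(p)=\sum_{y\notin B}a_y+\sum_{y\in B}b_y.$$
Summing it with $t=x_y$, using (3) and dropping non-negative terms, gives
$$A(\alpha,p)-A^*(p)\ge\sum_{y\notin B}a_y(1-x_y)_++\sum_{y\in B}\big[b_y\min(x_y,1)+\lambda(x_y-1)_+\big].$$

By the first property of Lemma 5, the first sum is at least $\varepsilon\sum_{y\notin B}a_y$. Since $0\le b_y\le\lambda$, we also have
$$b_y\min(x_y,1)\ge\varepsilon b_y-\lambda(\varepsilon-x_y)_+.$$
By the second property, the second sum is therefore at least $\varepsilon\sum_{y\in B}b_y$. This proves (4). ∎

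**Sharpness.** A balanced tree has $2^h<2k$. For $m=1$, no deterministic prediction function achieves a constant below $k$ with this surrogate, even if it reads every score. Indeed, $\alpha_i=i/k$ gives every label the loss $1-1/k$. If label $r$ is predicted at this point, let $p$ be uniform on the other labels. The excess risk is then $1/(k-1)$, while the excess surrogate risk is $1/(k(k-1))$.

**Precision at $m$.** Suppose each example has a set $Z$ of relevant labels, and use the convex loss $\sum_{y\in Z}\psi_m(y,\alpha)$. Its conditional risk is $A(\alpha,p)$ with $p_y=P(y\in Z\mid X)$. The proof above used only $p\ge0$, so (4) and (5) still hold. Their left-hand sides are $m$ times the regret in precision at $m$. This gives a convex loss that is top-$m$ calibrated under beam search in the sense of Zhuo et al. (2020), with $x_v/m$ as the node probability.

**Stochastic gradient descent.** Let $f_i(x)=\langle w_i,\Phi(x)\rangle$ with $\|\Phi(x)\|\le R$. At every point, (2) has a subgradient with at most two nonzero entries, each equal to $\pm1$. One step thus takes at most $h$ inner products and two vector updates. After $n$ examples, the averaged iterate has expected surrogate risk within $\rho R\sqrt{2/n}$ of the best model with $\sum_i\|w_i\|^2\le\rho^2$ (Shalev-Shwartz and Ben-David, 2014, Chapter 14). By (5), the expected excess top-$m$ risk of randomized search is at most this term plus the surrogate approximation error of the class. The radius $\rho$ needed for a small approximation error may depend on $k$ and $m$.

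The list size does not have to be known at training time.

**Corollary 6.** Let $h=\lceil\log_2k\rceil$. There is a single unconstrained convex surrogate, reading at most $h(h+1)$ scores per example, with the following property. For every $m<k$, some prediction function reads at most $4mh$ scores and has excess top-$m$ risk at most $2ke+\sqrt{2e}$, where $e=A(\alpha,p)-A^*(p)$.

*Proof.* On a balanced tree, add the losses $\psi_1,\psi_2,\psi_4,\dots,\psi_{2^{h-1}}$ and the hierarchical softmax $-\log q_y$. Here $q_y$ is the product of the logistic turn probabilities on the path to $y$. Give each loss its own block of scores, so that each block has excess risk at most $e$. For the last block the excess risk is $\mathrm{KL}(p\|q)$, and Pinsker's inequality gives $\|p-q\|_1\le\sqrt{2e}$.

Given $m$, let $m'<2m$ be the least power of two with $m'\ge m$. If $m'<k$, let $B$ be the output of beam search in the block of $\psi_{m'}$. Otherwise let $B=\mathcal Y$. Return the $m$ labels of $B$ with largest $q_y$. Each of these two steps reads at most $2mh$ scores.

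For every $t$, the $t$-th largest probability in $B$ is at most the $t$-th largest overall. The top-$m$ excess risk of the best $m$ labels in $B$ is therefore at most the top-$|B|$ excess risk of $B$. The latter is zero if $B=\mathcal Y$, and at most $2ke$ by (4) otherwise. Selecting with $q$ in place of $p$ loses at most a further $\|p-q\|_1$. ∎

### 3.3 Extension to other admissible loss functions

Let $\ell(y,r)=g(|y-r|)$ be admissible, and put $c_t=g(t)-g(t-1)\ge0$. We define the *generalized path threshold* (GPT) surrogate by
$$\psi_{\rm GPT}(y,\alpha)=\sum_{i=1}^{y-1}c_{y-i}\,\varphi(-\alpha_i^+)+\sum_{i=y}^{k-1}c_{i-y+1}\,\varphi(\alpha_i^-).$$
It is convex on $\mathbb R^{k-1}$. On $\mathcal S$ it equals the generalized all threshold surrogate of Pedregosa et al. (2017), and for the 0-1 loss it equals PT.

Each nonzero $c_t$ contributes at most two paths. For example, the tolerance loss $[\![\,|y-r|>w\,]\!]$ needs at most $2h$ scores for any $w$. For general $g$, sampling $t$ with probability proportional to $c_t$ gives an unbiased estimate of the surrogate from at most $2h$ scores.

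**Theorem 7.** Suppose that $\varphi$ is differentiable at $0$ and $\varphi'(0)<0$. On any binary tree whose leaves are in label order, $(\psi_{\rm GPT},\operatorname{search})$ is consistent for $\ell$. It is calibrated at every $p$ with a unique Bayes label.

*Proof.* By Lemma 2, replacing $\alpha$ with $\bar\alpha$ keeps the prediction and does not increase the loss of any label. It therefore suffices to consider $\alpha\in\mathcal S$. Consistency now follows from the theorem of Pedregosa et al. (2017, Section 3.4). We give a direct argument that also proves calibration.

Fix $p$ and a Bayes label $r^*$. On $\mathcal S$ we have $A(\alpha,p)=\sum_iC_i(\alpha_i)$, where
$$C_i(\tau)=u_i\varphi(\tau)+v_i\varphi(-\tau),\qquad u_i=\sum_{y\le i}p_yc_{i-y+1},\qquad v_i=\sum_{y>i}p_yc_{y-i}.$$
The definition of $c_t$ gives $u_i-v_i=L(i+1,p)-L(i,p)$. Let $C_i'$ be the right derivative of $C_i$. It is non-decreasing, and it is continuous at $0$ because $C_i$ is convex and differentiable there. For a label $s\ne r^*$, define
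$$G_s=\sum_{i=s}^{r^*-1}C_i'\quad\text{if }s<r^*,\qquad G_s=-\sum_{i=r^*}^{s-1}C_i'\quad\text{if }s>r^*.$$
In both cases the sum telescopes at $0$:
$$G_s(0)=|\varphi'(0)|\,\big(L(s,p)-L^*(p)\big)\ge0.$$
By monotonicity, $G_s\ge0$ on $[0,\infty)$ if $s<r^*$, and on $(-\infty,0]$ if $s>r^*$. By continuity at $0$, there are $\mu,\delta_0>0$, independent of $\alpha$, such that $G_s\ge\mu$ on $[-\delta_0,\delta_0]$ for every label $s$ that is not Bayes.

Let $\alpha\in\mathcal S$ predict a label $r$ that is not Bayes, and put $s(\tau)=\operatorname{pred}(\alpha-\tau)$. With $\alpha_0=-\infty$, we have $\alpha_{r-1}<0$ and $s(\tau)=r$ on $(\alpha_{r-1},0]$. There are two cases.

- **$r<r^*$.** For $0<\delta\le\delta_0$, form $\alpha'\in\mathcal S$ by replacing $\alpha_i$ with $\min(\alpha_i,-\delta)$ for all $i<r^*$. Since $\tau\le\alpha_i$ is equivalent to $s(\tau)\le i$,
$$A(\alpha,p)-A(\alpha',p)=\int_{-\delta}^{\infty}[\![s(\tau)<r^*]\!]\,G_{s(\tau)}(\tau)\,d\tau\ \ge\int_{-\delta}^0G_{s(\tau)}(\tau)\,d\tau.$$
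For $\delta=\min(\delta_0,-\alpha_{r-1})$, this is at least $\mu\delta>0$. If $r^*$ is the only Bayes label, the choice $\delta=\delta_0$ gives at least $\mu\delta_0$, because $s(\tau)\le r<r^*$ for $\tau\le0$.

- **$r>r^*$.** For $0\le\delta\le\delta_0$, form $\alpha'\in\mathcal S$ by replacing $\alpha_i$ with $\max(\alpha_i,\delta)$ for all $i\ge r^*$. Then
$$A(\alpha,p)-A(\alpha',p)=\int_{-\infty}^{\delta}[\![s(\tau)>r^*]\!]\,G_{s(\tau)}(\tau)\,d\tau.$$
For $\delta=0$, the integrand is non-negative, and it is at least $\mu$ on $(\max(\alpha_{r-1},-\delta_0),0]$. The difference is thus positive. If $r^*$ is the only Bayes label, the choice $\delta=\delta_0$ gives at least $\mu\delta_0$, because $s(\tau)\ge r>r^*$ for $\tau\ge0$.

In both cases $\alpha$ is not a minimizer. When the Bayes label is unique, we have moreover $A(\alpha,p)\ge A^*(p)+\mu\delta_0$. ∎

## 4 Lower bounds on the cost of prediction

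A score is a real number, so counting bits gives no lower bound on the number of scores to be read. For the absolute error, for instance, least absolute deviation is consistent and predicts any of the $k$ labels from one score. We show that convexity rules this out for the 0-1 loss.

**Theorem 8.** Let $\psi$ be a convex surrogate on any convex set $\mathcal C\subseteq\mathbb R^d$. If $(\psi,\operatorname{dec})$ is calibrated for the 0-1 loss and $\operatorname{dec}$ reads at most $n$ scores, then $n\ge\lceil\log_2k\rceil$. Equality is attained by $(\psi_1,\operatorname{beam})$ on a balanced tree.

We need two lemmas. The first is the only step that uses convexity.

**Lemma 9.** Under the assumptions of Theorem 8, there is a continuous map $F:\Delta^k\to\mathcal C$ such that $\operatorname{dec}(F(p))$ lies in the support of $p$ for every $p$.

*Proof.* Let $A_r(p)=\inf\{A(\alpha,p):\operatorname{dec}(\alpha)=r\}$. Calibration at the vertices of $\Delta^k$ shows that every label is predicted somewhere, so $A_r$ is finite.

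Both $A_r$ and $A^*$ are infima of linear functions, hence concave and upper semicontinuous. A finite concave function on a polytope is also lower semicontinuous (Rockafellar, 1970, Theorem 10.2), so both are continuous. By calibration, $A_r-A^*$ is positive on the compact face $\{p_r=0\}$. There is therefore $\delta>0$ such that $A_r(p)\ge A^*(p)+\delta$ for all $r$ and all $p$ with $p_r=0$.

The relatively open sets $U_\alpha=\{p:A(\alpha,p)<A^*(p)+\delta\}$ cover $\Delta^k$. Choose a finite subcover $U_{\alpha^1},\dots,U_{\alpha^N}$ and a subordinate continuous partition of unity $\lambda_1,\dots,\lambda_N$. Set $F(p)=\sum_t\lambda_t(p)\alpha^t$. Convexity gives $A(F(p),p)<A^*(p)+\delta$, so the label predicted at $F(p)$ has positive probability. ∎

For a nonempty compact set $E=-E$ in the unit sphere of $\mathbb R^k$, the *genus* $\operatorname{gen}(E)$ is the least $N$ for which there is an odd continuous map $E\to\mathbb R^N\setminus\{0\}$. The Borsuk–Ulam theorem states that the whole sphere has genus $k$.

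**Lemma 10.** Every even continuous function $\xi:E\to\mathbb R$ has a level set of genus at least $\operatorname{gen}(E)/2$.

*Proof.* Let $N$ be the largest genus of a nonempty level set. For each $t\in\xi(E)$, take an odd continuous map $\xi^{-1}(t)\to\mathbb R^N\setminus\{0\}$. Extend it to a map $E\to\mathbb R^N$ by Tietze's theorem and take its odd part. By compactness, the result does not vanish on the preimage of some open interval around $t$.

These intervals cover the compact set $\xi(E)$. By the Lebesgue number lemma, there is $\varepsilon>0$ with the following property: for every integer $j$, some odd continuous $H_j:E\to\mathbb R^N$ is nonzero wherever $|\xi/\varepsilon-j|<1$. Put $\lambda_j=(1-|\xi/\varepsilon-j|)_+$ and
$$H=\Big(\sum_{j\text{ even}}\lambda_jH_j,\ \sum_{j\text{ odd}}\lambda_jH_j\Big).$$
Only finitely many $\lambda_j$ are not identically zero, so $H$ is odd and continuous. At each point, at least one $\lambda_j$ is positive, and at most one of each parity is positive. Hence $H$ never vanishes, and $\operatorname{gen}(E)\le2N$. ∎

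*Proof of Theorem 8.* For $z$ in the unit sphere $E_0$ of $\mathbb R^k$, run the prediction procedure on $F(z_1^2,\dots,z_k^2)$. Every score is then an even continuous function of $z$.

Suppose that the first $t$ coordinates read, and their values, are the same for all $z$ in a compact symmetric set $E_t$. Either the procedure stops on all of $E_t$, or it reads the same next coordinate on all of $E_t$. In the second case, let $E_{t+1}\subseteq E_t$ be the level set of that coordinate given by Lemma 10.

After at most $n$ steps we obtain a set of genus at least $k/2^n$ on which the output is a fixed label $r$. By Lemma 9, the odd function $z\mapsto z_r$ does not vanish on this set, so its genus is one. Thus $k\le2^n$. The last assertion follows from Theorem 4 with $m=1$. ∎

**Smooth surrogates.** For $k\ge3$, the maxima in (1) make PT non-differentiable even when $\varphi$ is logistic. The next result shows that the usual smooth surrogates cannot be decoded quickly by any procedure. The first step of its proof is the dimension argument of Ramaswamy and Agarwal (2016).

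**Theorem 11.** Let $\psi$ be a convex surrogate on $\mathcal C\subseteq\mathbb R^{k-1}$, and let $(\psi,\operatorname{dec})$ be consistent for the 0-1 loss. Let $p^\circ$ be the uniform distribution. Suppose that $A(\cdot,p^\circ)$ has a minimizer $\alpha^\circ$ in the interior of $\mathcal C$, near which every $\psi(y,\cdot)$ is twice continuously differentiable. If $Q=\nabla^2_\alpha A(\alpha^\circ,p^\circ)$ is nonsingular, then $\operatorname{dec}$ reads all $k-1$ scores at every point of a neighborhood of $\alpha^\circ$.

*Proof.* The $k$ gradients $\nabla\psi(y,\alpha^\circ)$ are affinely independent. Otherwise there would be $z\ne0$ with $\sum_yz_y=0$ and $\sum_yz_y\nabla\psi(y,\alpha^\circ)=0$. For small $\varepsilon>0$, the point $\alpha^\circ$ would then minimize the surrogate risk for both $p^\circ+\varepsilon z$ and $p^\circ-\varepsilon z$. These distributions have no Bayes label in common, which contradicts consistency.

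For $\alpha$ near $\alpha^\circ$, the linear system
$$\sum_yp_y\nabla\psi(y,\alpha)=0,\qquad\sum_yp_y=1$$
therefore has a unique solution $p(\alpha)$. This solution is positive and continuously differentiable, and $p(\alpha^\circ)=p^\circ$. By convexity, $\alpha$ minimizes $A(\cdot,p(\alpha))$, so $\operatorname{dec}(\alpha)$ is a most likely label under $p(\alpha)$.

Differentiating the system at $\alpha^\circ$ along the coordinate vector $e_j$ gives
$$Qe_j+\sum_y\partial_jp_y(\alpha^\circ)\,\nabla\psi(y,\alpha^\circ)=0.$$
Thus $\partial_jp(\alpha^\circ)$ is nonzero, and its entries sum to zero. For each label $r$, there is consequently a label $y$ with $\partial_j(p_y-p_r)(\alpha^\circ)\ne0$. For a small $t$ of suitable sign we have $p_y>p_r$ at $\alpha^\circ+te_j$. By continuity, the same holds at $\alpha+te_j$ for all $\alpha$ near $\alpha^\circ$.

If the procedure returned $r$ at such an $\alpha$ without reading score $j$, it would also return $r$ at $\alpha+te_j$, where $r$ is not Bayes. Intersecting the neighborhoods over the finitely many pairs $(r,j)$ completes the proof. ∎

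The theorem applies to the hierarchical softmax and to the logistic all threshold and cumulative link surrogates. Any prediction function that makes one of them consistent for the 0-1 loss must read every score on an open set of score vectors.

## 5 Conclusions

The order constraint of the immediate threshold surrogate can be replaced by two maxima along one path of a search tree. The resulting loss is convex and unconstrained, and binary search remains consistent under the same condition on $\varphi'(0)$ as in the constrained case. The construction extends to admissible ordinal losses and, with linear excess risk bounds, to beam search. For the 0-1 loss, a convex method can thus be calibrated while reading $\lceil\log_2k\rceil$ scores in both training and prediction. No calibrated convex method can predict deterministically from fewer.

Three questions remain open. We have not determined the optimal prediction cost for lists of size $m>1$. Our lower bounds do not cover randomized prediction. Finally, we have not studied the approximation error of these surrogates within restricted classes of decision functions, either theoretically or by experiment. This error will determine how they compare with the hierarchical softmax and the filter tree in practice.
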